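# The Minimizers Selected by the Gradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient projection algorithm sends each starting point to a minimizer, and this limit map is a nonexpansive retraction onto the solution set. Yao, Liou, and Wen (2012) modified the algorithm so that it selects the minimum norm solution or the nearest solution. We ask which selections the unmodified algorithm can make. Let the constraint set be the whole Hilbert space, or a finite intersection of balls and half-spaces with nonempty interior, and let the affine hull of the solution set have infinite codimension. We prove that every nonexpansive retraction can be approximated, uniformly on compact sets, by limit maps of smooth convex objectives with that solution set. A similar result holds for a fixed rank-one least squares objective and a varying constraint. For unconstrained problems with constant steps at most $1/L$, we show that the approximation fails for nonaffine solution sets of finite codimension with nonempty relative interior, and we determine the solution sets for which the nearest solution is always selected.

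## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:H\to\mathbb R$ is convex with an $L$-Lipschitzian gradient. We assume that the problem

$$\min_{x\in C}f(x)\tag{1.1}$$

has a nonempty solution set $S$. Writing $P_C$ for the metric projection, the gradient projection algorithm is

$$x_{n+1}=P_C\big(x_n-\gamma_n\nabla f(x_n)\big),\qquad x_0\in C.\tag{1.2}$$

For a constant step $\gamma\in(0,2/L)$, the iterates converge weakly to a point $\Lambda x_0\in S$ (see Xu [2]). We call $\Lambda:C\to S$ the *limit map*.

Yao, Liou, and Wen [1] proposed strongly convergent variants of (1.2), among them

$$x_{n+1}=P_C\big((1-\theta_n)x_n-\gamma_n\nabla f(x_n)\big).\tag{1.3}$$

One of their motives was to single out a particular solution, especially in constrained least squares problems. Under their parameter conditions, (1.3) converges to $P_S0$, and their shrinking projection variant converges to $P_Sx_0$. These points depend on $f$ only through $S$. To see what such modifications achieve, one should know the corresponding facts for (1.2).

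*Question 1.* Fix $C$ and $S$. Which limit maps occur as $f$ ranges over the objectives with solution set $S$?

*Question 2.* When is $\Lambda=P_S$ for all these objectives, so that no modification is needed to select the nearest solution?

There is one evident restriction: $\Lambda$ is a *nonexpansive retraction*, that is, it is nonexpansive and fixes every point of $S$. It is also known that $\Lambda x_0=\lim_nP_Sx_n$, and that $\Lambda=P_S$ when $S$ is affine [3, Fact 2.1]. Lemaire [4] characterized the limit of a steepest descent trajectory by an asymptotic variational principle. In machine learning the selection is called implicit bias [5], and Dauber et al. [6] gave convex examples in which no fixed regularizer accounts for it.

The closest inverse results that we know concern one trajectory at a time. Longinetti, Manselli, and Venturi [7] studied the descent curves of nested convex sets. Durand-Cartagena and Lemenant [8] realized sufficiently regular, strongly self-contracted curves as gradient trajectories of convex functions. We know of no earlier description of the limit maps themselves.

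One might expect further restrictions on $\Lambda$, because a single potential must drive all trajectories and a gradient field has no rotation. Our main result is that, up to approximation, there are none when $S$ has infinite codimension and $C$ is $H$ or a finite intersection of balls and half-spaces with nonempty interior (Theorem 3.1). The approximating objectives have quadratic growth, so (1.2) converges linearly for constant steps. The freedom of selection is therefore independent of the failure of strong convergence.

Theorem 3.3 carries the result over to a fixed least squares objective. For $C=H$ and constant steps at most $1/L$, Theorem 3.4 gives a topological obstruction in finite codimension, and Theorem 3.5 answers Question 2.

*Remark 1.1.* Three known ideas enter the proof of Theorem 3.1. The use of extra dimensions to carry out a contraction continuously is familiar from the leapfrog lemma in Bezdek and Connelly [9]. Sums of convex functions acting on separated time scales go back at least to Baillon [10]. The Gaussian curve in Claim 1 was used by Bauschke and Tung [11] to construct nonconvergent iterations. The main new step is a correction of arbitrarily small norm that cancels the skew-symmetric interaction between different trajectories.

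## 2. Preliminaries

For a nonempty closed convex set $K$, let $d_K$ be the distance to $K$. We use the following standard facts [12]:

(i) $\|P_Kx-P_Ky\|^2\le\langle x-y,P_Kx-P_Ky\rangle$;

(ii) $\frac12d_K^2$ is convex, and its gradient $I-P_K$ is nonexpansive;

(iii) $P_Ky=P_Kx$ for every $y$ on the segment $[x,P_Kx]$.

We say that $S$ has *infinite codimension* if the linear span of $S-S$, taken without closure, has infinite codimension in $H$. For example, every nonempty compact convex subset of an infinite-dimensional space has this property. So does the solution set of $\min_{x\in\Omega}\|Bx-b\|$ when $B$ has infinite rank, since it lies in a translate of $\ker B$.

Let $\mathcal R(C,S)$ be the set of nonexpansive retractions of $C$ onto $S$. Let $\mathcal L(C,S)$ be the set of limit maps obtained from all objectives with solution set $S$ and all constant steps $\gamma\in(0,1/L]$.

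**Lemma 2.1** (see [2]). *For $\gamma\in(0,2/L)$, the mapping $T=P_C(I-\gamma\nabla f)$ is nonexpansive, its fixed point set is $S$, and $T^nx$ converges weakly to a point of $S$ for each $x\in C$.*

By weak lower semicontinuity of the norm, it follows that $\mathcal L(C,S)\subset\mathcal R(C,S)$.

**Lemma 2.2** (Kirszbraun's theorem, see [12]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Composing the extension with $P_S$, we see that points $p_1,\dots,p_m\in C$ are mapped to $z_1,\dots,z_m\in S$ by some $R\in\mathcal R(C,S)$ if and only if

$$\|z_i-z_j\|\le\|p_i-p_j\|,\qquad\|z_i-s\|\le\|p_i-s\|\qquad(1\le i,j\le m,\ s\in S).\tag{2.1}$$

**Lemma 2.3.** *Let $C\supset K_1\supset\dots\supset K_N=S$ be nonempty closed convex sets, and let $L,\beta>0$. There are $a_j>0$ with $\sum_ja_j\le L/2$ such that $f=\frac12\sum_ja_jd_{K_j}^2$ has the following property. If $x_0\in C$, $0\le\gamma_n\le2/L$, and $\sum_n\gamma_n=\infty$, then (1.2) converges strongly to a point $x_\infty\in S$, and*

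$$\|x_n-x_\infty\|\le2d_S(x_0)\exp\Big(-a_N\sum_{l<n}\gamma_l\Big),\qquad\|x_\infty-P_{K_N}\cdots P_{K_1}x_0\|\le\beta\,d_S(x_0).\tag{2.2}$$

*For fixed steps, $x_0\mapsto x_\infty$ is nonexpansive.*

*Proof.* By scaling we may take $L=2$. Put $a_1=1/2$. Given $a_j$, choose $\tau_j>0$ and then, if $j<N$, choose $0<a_{j+1}\le a_j/2$, so that

$$e^{-a_j\tau_j}\le\frac\beta{2N},\qquad2a_{j+1}(\tau_j+1)\le\frac\beta{2N}.$$

The mapping $T_n=I-\gamma_n\nabla f$ is a convex combination of $I,P_{K_1},\dots,P_{K_N}$. It is therefore nonexpansive, fixes $S$, and maps $C$ into $C$. In particular, $x_{n+1}=T_nx_n$.

Convexity of $d_S$ gives $d_S(x_{n+1})\le(1-\gamma_na_N)d_S(x_n)$. For $n'\ge n$ we have $\|x_{n'}-P_Sx_n\|\le d_S(x_n)$, and hence $\|x_{n'}-x_n\|\le2d_S(x_n)$. This proves strong convergence, the first estimate in (2.2), and the last assertion.

Put $d=d_S(x_0)$, $q_0=x_0$, and $q_j=P_{K_j}q_{j-1}$. Let $n_0=0$, and let $n_j$ be the first index with $\sum_{n_{j-1}\le l<n_j}\gamma_l\ge\tau_j$. This sum is at most $\tau_j+1$. Fix $j$, and for $n_{j-1}\le n\le n_j$ set

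$$w_n=q_j+\Big(\prod_{n_{j-1}\le l<n}(1-\gamma_la_j)\Big)(q_{j-1}-q_j).$$

Then $w_n\in[q_{j-1},q_j]$. Thus $P_{K_i}w_n=w_n$ for $i<j$, $P_{K_j}w_n=q_j$, and $d_{K_i}(w_n)\le d$ for all $i$. Consequently,

$$\|T_nw_n-w_{n+1}\|\le\gamma_nd\sum_{i>j}a_i\qquad(n_{j-1}\le n<n_j).$$

Since $\|w_{n_j}-q_j\|\le e^{-a_j\tau_j}d$, we obtain

$$\|x_{n_j}-q_j\|\le\|x_{n_{j-1}}-q_{j-1}\|+\beta d/N.$$

Hence $\|x_{n_N}-q_N\|\le\beta d$. As $q_N\in S$, all later iterates satisfy the same bound. □

**Lemma 2.4.** *Suppose that $0\in S$ and that $S$ has infinite codimension. Given a finite-dimensional subspace $W$, an integer $r\ge1$, and $\sigma>0$, there is an $r$-dimensional subspace $E'\perp W$ such that*

$$|\langle u,s\rangle|\le\sigma\|u\|(1+\|s\|)\qquad(u\in E',\ s\in S).$$

*Proof.* Let $S_1=\{s\in S:\|s\|\le1\}$. The set $Z=S_1-S_1+W$ is convex and symmetric, and it is closed because $S_1$ is weakly compact. It lies in a proper linear subspace, so it omits a vector $y$ with $\|y\|\le\sigma/\sqrt r$.

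Separation gives a unit vector $u_1$ with $\langle u_1,\cdot\rangle\le\sigma/\sqrt r$ on $Z$. Thus $u_1\perp W$ and $|\langle u_1,\cdot\rangle|\le\sigma/\sqrt r$ on $S_1$. Adjoin $u_1$ to $W$ and repeat, to obtain orthonormal vectors $u_1,\dots,u_r$. Their span has the required property, since $s/(1+\|s\|)\in S_1$ for $s\in S$. □

## 3. Main Results

We begin with Question 1.

**Theorem 3.1.** *Let $C$ be $H$, or an intersection of finitely many closed balls and closed half-spaces with nonempty interior. Let $S\subset C$ be a nonempty closed convex set of infinite codimension. Let $R\in\mathcal R(C,S)$, let $X\subset C$ be compact, and let $\varepsilon,L>0$. Then there is a convex function $f:H\to[0,\infty)$ with an $L$-Lipschitzian gradient and the following properties.*

(i) *$f$ vanishes on $S$, and $f\ge\frac a2d_S^2$ for some $a>0$.*

(ii) *For all steps $\gamma_n\in[0,2/L]$ with $\sum_n\gamma_n=\infty$ and every $x_0\in C$, (1.2) converges strongly to a point $x_\infty\in S$. The convergence is linear if $\inf_n\gamma_n>0$.*

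(iii) *For all such steps and every $x_0\in X$, we have $\|x_\infty-Rx_0\|\le\varepsilon$.*

*Proof.* It suffices to prove (iii) with $6\varepsilon$ in place of $\varepsilon$. Translate so that $0\in S$. Choose $p_1,\dots,p_m\in\operatorname{int}C$ such that each point of $X$ is within $\varepsilon$ of one of them. Put $z_i=Rp_i$, so that (2.1) holds.

**Claim 1.** *Given $\tau\in(0,1/2)$ and $\kappa>0$, there are a Hilbert space $\widetilde H\supset H$ and smooth curves $y_i:[\tau,1-\tau]\to\widetilde H$ such that*

(a) *the orthogonal projection of $y_i(t)$ onto $H$ is $(1-t)p_i+tz_i$;*

(b) *$\|y_i(t)-c\|^2\le(1-t)\|p_i-c\|^2+t\|z_i-c\|^2+\kappa$ for all $c\in H$;*

(c) *$\langle\dot y_i(t),w-y_i(t)\rangle\ge0$ whenever $w\in S$, or $w=y_j(t')$ for some $j$ and some $t'\ge t$.*

Fix a smooth even function $\varphi\ge0$ supported in $[-1,1]$ with integral $1$, and let $\Phi(v)=\int_{-\infty}^v\varphi$. Put $\delta_i=p_i-z_i$ and $c_i=(p_i+z_i)/2$. Identify $H$ with the constant functions in $L^2([0,1];H)$. For $0<\eta\le\tau$, define

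$$Y_i(t)(\omega)=p_i-\Phi\Big(\frac{t-\omega}\eta\Big)\delta_i,\qquad\omega\in[0,1].$$

Since $\varphi$ is even, $\int_0^1\Phi((t-\omega)/\eta)\,d\omega=t$. Thus $Y_i$ satisfies (a). By convexity of the squared norm, it satisfies (b) with $\kappa=0$.

Substitute $v=(t-\omega)/\eta$ and use $\int\varphi\Phi=1/2$. For $s\in S$ this gives

$$\langle\dot Y_i(t),s-Y_i(t)\rangle=\langle\delta_i,c_i-s\rangle=\tfrac12\big(\|p_i-s\|^2-\|z_i-s\|^2\big)\ge0.\tag{3.1}$$

For $t'=t+\eta u$ with $u\ge0$, the same substitution gives

$$\langle\dot Y_i(t),Y_j(t')-Y_i(t)\rangle=(1-g(u))\langle\delta_i,c_i-z_j\rangle+g(u)\alpha_{ij},\tag{3.2}$$

where

$$g(u)=2\int\varphi(v)\big(1-\Phi(v+u)\big)\,dv,\qquad\alpha_{ij}=\langle\delta_i,c_i-c_j\rangle.$$

The function $g$ is smooth, takes values in $[0,1]$ for $u\ge0$, equals $1$ at $0$, and vanishes for $u\ge2$. The first term in (3.2) is nonnegative by (3.1) with $s=z_j$. By (2.1),

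$$\alpha_{ij}+\alpha_{ji}=\tfrac12\big(\|p_i-p_j\|^2-\|z_i-z_j\|^2\big)\ge0.$$

Therefore, with the skew-symmetric matrix $A_{ij}=(\alpha_{ij}-\alpha_{ji})/2$,

$$\langle\dot Y_i(t),Y_j(t')-Y_i(t)\rangle\ge g(u)A_{ij}.\tag{3.3}$$

We now cancel this remaining term. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put

$$b_j=\frac1{2\|\varphi'\|_2^2}\sum_lA_{lj}e_l,\qquad\xi_j(v)=\varphi(\cdot-v)e_j+\varphi'(\cdot-v)b_j\in L^2(\mathbb R;\mathbb R^m).$$

The norm of $\xi_j(v)$ is constant. The function $k_{ij}(u)=\langle\dot\xi_i(v),\xi_j(v+u)\rangle$ is independent of $v$, is smooth, and vanishes for $u\ge2$. We have $\int\varphi\varphi'=\int\varphi'\varphi''=0$ and $\int\varphi\varphi''=-\|\varphi'\|_2^2$. Hence

$$k_{ij}(0)=\big(\langle b_i,e_j\rangle-\langle e_i,b_j\rangle\big)\|\varphi'\|_2^2=-A_{ij}.$$

So $gA_{ij}+k_{ij}$ vanishes at $0$ and on $[2,\infty)$. It follows that there is $M>0$, independent of $\eta$, such that

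$$g(u)A_{ij}+k_{ij}(u)+\tfrac12M^2u\,e^{-u^2/4}\ge0\qquad(u\ge0,\ 1\le i,j\le m).\tag{3.4}$$

Let $\zeta(v)=\pi^{-1/4}e^{-(\cdot-v)^2/2}\in L^2(\mathbb R)$. Then $\langle\zeta(v),\zeta(v')\rangle=e^{-(v-v')^2/4}$. In particular, $\|\zeta(v)\|=1$ and

$$\langle\dot\zeta(v),\zeta(v+u)\rangle=\tfrac12u\,e^{-u^2/4}.$$

In $\widetilde H=L^2([0,1];H)\oplus L^2(\mathbb R;\mathbb R^m)\oplus L^2(\mathbb R)$, define

$$y_i(t)=\Big(Y_i(t),\ \sqrt\eta\,\xi_i(t/\eta),\ \sqrt\eta\,M\zeta(t/\eta)\Big).$$

The last two components have constant norms, and these are $O(\sqrt\eta)$. Thus (a) holds, (b) holds for small $\eta$, and (c) for $w\in S$ is (3.1).

For $w=y_j(t+\eta u)$, the last two components contribute exactly $k_{ij}(u)+\frac12M^2ue^{-u^2/4}$ to the inner product in (c). So (c) follows from (3.3) and (3.4).

**Claim 2.** *There are closed convex sets $C\supset K_1\supset\dots\supset K_N\supset S$ such that*

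$$\|P_SP_{K_N}\cdots P_{K_1}p_i-z_i\|\le3\varepsilon\qquad(1\le i\le m).\tag{3.5}$$

Choose $\tau$ so that $\tau\|\delta_i\|^2\le\varepsilon^2/2$ for all $i$. Then choose $0<\kappa\le\varepsilon^2/2$ so that $\kappa\le\tau(r^2-\|p_i-c\|^2)$ for all $i$ and for each ball in the description of $C$, where $c$ is its center and $r$ its radius. By (b),

$$\|y_i(\tau)-p_i\|\le\varepsilon,\qquad\|y_i(1-\tau)-z_i\|\le\varepsilon,\qquad\|y_i(t)-c\|\le r.\tag{3.6}$$

Put $\Delta=(1-2\tau)/N$, $y_i^k=y_i(\tau+k\Delta)$, and $v_i^k=\dot y_i(\tau+k\Delta)$ for $0\le k\le N$. By Taylor's formula, we can fix $N$ so large that

$$\|y_i^{k-1}-(y_i^k-\Delta v_i^k)\|\le\frac\varepsilon{2N}\qquad(1\le k\le N).\tag{3.7}$$

Let $\rho$ bound the norms of all $y_i^k$ and $v_i^k$. Choose $\sigma>0$ with $\sigma\rho(1+3\rho)\le(\varepsilon/2N)^2$.

Let $W\subset H$ be spanned by the $p_i$, the $z_i$, and the centers and normal vectors describing $C$. By (a), all $y_i^k$ and $v_i^k$ lie in $W\oplus E$ for a finite-dimensional subspace $E\subset\widetilde H$ orthogonal to $H$. Lemma 2.4 provides a linear isometry $J:W\oplus E\to H$ that is the identity on $W$ and satisfies

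$$|\langle Jw,s\rangle-\langle w,s\rangle|\le\sigma\|w\|(1+\|s\|)\qquad(w\in W\oplus E,\ s\in S).\tag{3.8}$$

The points $Jy_i^k$ satisfy the ball constraints by (3.6), and the half-space constraints by (a). Hence the decreasing sets

$$K_k=\overline{\operatorname{conv}}\big(S\cup\{Jy_j^l:1\le j\le m,\ k\le l\le N\}\big)$$

lie in $C$.

Fix $i$ and $k\ge1$, and write $y=Jy_i^k$ and $v=Jv_i^k$. Consider $w=(1-\lambda)s+\lambda q$, where $s\in S$, $\lambda\in[0,1]$, and $q$ is a convex combination of the points $Jy_j^l$ with $l\ge k$. By (c) and (3.8),

$$\langle v,w-y\rangle\ge-\sigma\rho(1-\lambda)(1+\|s\|)\ge-\sigma\rho(1+\rho+\|w\|).$$

By continuity, the last bound holds for every $w\in K_k$. Apply it to $w=P_{K_k}(y-\Delta v)$, whose norm is at most $2\rho$ because $0\in K_k$. Property (i) of the projection gives

$$\|w-y\|^2\le-\Delta\langle v,w-y\rangle\le(\varepsilon/2N)^2.$$

Together with (3.7), this yields $\|P_{K_k}Jy_i^{k-1}-Jy_i^k\|\le\varepsilon/N$. Summing these errors, we get

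$$\|P_{K_N}\cdots P_{K_1}Jy_i^0-Jy_i^N\|\le\varepsilon.$$

Now (3.5) follows from (3.6) and the nonexpansiveness of projections.

To finish, apply Lemma 2.3 to the chain $K_1\supset\dots\supset K_N\supset S$, with $\beta\max_id_S(p_i)\le\varepsilon$. The resulting $f$ satisfies (i) and (ii), and the limit from $p_i$ is within $4\varepsilon$ of $Rp_i$. Both $R$ and the limit map are nonexpansive, so they differ by at most $6\varepsilon$ on $X$. □

**Corollary 3.2.** *Let $C$ and $S$ be as in Theorem 3.1. For uniform convergence on compact sets, the closure of $\mathcal L(C,S)$ is $\mathcal R(C,S)$. Given $p_1,\dots,p_m\in C$, the closure of*

$$\{(\Lambda p_1,\dots,\Lambda p_m):\Lambda\in\mathcal L(C,S)\}$$

*consists exactly of the tuples $(z_1,\dots,z_m)\in S^m$ that satisfy (2.1).*

*Proof.* The set $\mathcal R(C,S)$ contains $\mathcal L(C,S)$ and is closed under pointwise limits. Apply Theorem 3.1 and Lemma 2.2. □

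Next we turn to the constrained least squares problem that motivated [1]. Here the objective is fixed and only the constraint varies. We use the familiar fact that a projection onto an epigraph is a proximal step.

**Theorem 3.3.** *Let $S$ be a nonempty closed convex set of infinite codimension in $H$. Let $R\in\mathcal R(H,S)$, let $X\subset H$ be compact, and let $\varepsilon>0$. Define $B:H\times\mathbb R\to\mathbb R$ by $B(x,t)=t$. There is a closed convex set $\Omega\supset X\times[\varepsilon,\infty)$ such that the problem*

$$\min_{(x,t)\in\Omega}\tfrac12|B(x,t)|^2$$

*has solution set $S\times\{0\}$ and the following property. For every constant step $\gamma\in(0,1]$ and every $(x_0,t_0)\in\Omega$ with $x_0\in X$, the gradient projection iterates converge strongly to a solution $(z,0)$ with $\|z-Rx_0\|\le\varepsilon$.*

*Proof.* Take $f$ and $a\le1$ from Theorem 3.1 with $C=H$, $L=1$, and accuracy $\varepsilon/2$. Then $f\le\frac12d_S^2$ and $\|\nabla f\|\le d_S$. Put $D=\max_Xd_S$. Choose $\mu>0$ with

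$$\mu D^2\le2\varepsilon,\qquad\mu^2D^2\le2,\qquad3\mu^2D^3\le a\varepsilon,$$

and let $\Omega=\{(x,t):t\ge\mu f(x)\}$. This set contains $X\times[\varepsilon,\infty)$ and gives the required solution set.

The iteration is $(x_{n+1},t_{n+1})=P_\Omega(x_n,(1-\gamma)t_n)$. The optimality conditions for this projection read

$$x_{n+1}=x_n-\gamma_n'\nabla f(x_{n+1}),\qquad t_{n+1}=(1-\gamma)t_n+\lambda_n,\qquad\gamma_n'=\mu\lambda_n,$$

where $\lambda_n\ge0$, and $t_{n+1}=\mu f(x_{n+1})$ if $\lambda_n>0$. In particular, $\lambda_n\le\mu f(x_{n+1})$.

Write $d_n=d_S(x_n)$. By convexity,

$$d_n^2\ge d_{n+1}^2+2\gamma_n'f(x_{n+1})\ge(1+a\gamma_n')d_{n+1}^2.\tag{3.9}$$

Thus $d_n\le D$ and $\gamma_n'\le\mu^2D^2/2\le1$. It follows that $d_n-d_{n+1}\ge a\gamma_n'd_{n+1}/3$, and so

$$\sum_n\|x_{n+1}-x_n\|\le\sum_n\gamma_n'd_{n+1}\le3D/a.\tag{3.10}$$

Hence $x_n$ converges strongly to some $z$.

If $x_0\in S$, then $x_n=x_0$ and $\lambda_n=0$ for all $n$, and the conclusion is clear. Suppose that $x_0\notin S$. If $\sum_n\gamma_n'$ were finite, then $d_n\le(1+\gamma_n')d_{n+1}$ would give $\inf_nd_n>0$, while $\lambda_n\to0$ would give $t_n\to0$. This contradicts $t_n\ge\mu ad_n^2/2$. Therefore $\sum_n\gamma_n'=\infty$. By (3.9), $d_n\to0$, so $\lambda_n\to0$ and $t_n\to0$.

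Finally,

$$\|x_{n+1}-(I-\gamma_n'\nabla f)x_n\|\le\gamma_n'\|x_{n+1}-x_n\|.$$

By (3.10), these errors sum to at most $3\mu^2D^3/(2a)\le\varepsilon/2$. The mappings $I-\gamma_n'\nabla f$ are nonexpansive, so $x_n$ stays within $\varepsilon/2$ of the explicit gradient sequence with steps $\gamma_n'$ and the same starting point. By Theorem 3.1, that sequence converges to a point within $\varepsilon/2$ of $Rx_0$. □

The next result shows that the codimension hypothesis cannot be removed. It applies to every nonaffine closed convex set in a finite-dimensional space.

**Theorem 3.4.** *Let $S\subset H$ be closed, convex, and not affine. Suppose that its closed affine hull $V$ has finite codimension, and that the interior $S^\circ$ of $S$ relative to $V$ is nonempty. Then there is a compact set $X$ such that*

(i) *every $\Lambda\in\mathcal L(H,S)$ maps some point of $X$ into $S\setminus S^\circ$;*

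(ii) *some $R\in\mathcal R(H,S)$ maps all of $X$ into $S^\circ$.*

*In particular, $\mathcal L(H,S)$ is not dense in $\mathcal R(H,S)$.*

*Proof.* Assume that $0\in S^\circ$. Let $\ell$ be the Minkowski gauge of $S$ in $V$, and choose $e\in V$ with $\ell(e)=1$. The continuous mapping

$$\psi(x)=\big(\ell(P_Vx)-1,\ P_{V^\perp}x\big)\in\mathbb R\times V^\perp$$

vanishes exactly on $S\setminus S^\circ$. Put

$$X=\{(1+t)e+y:\ y\in V^\perp,\ t^2+\|y\|^2=1/4\}.$$

On $X$ we have $\psi((1+t)e+y)=(t,y)$. Hence $\psi|_X$ is not homotopic to a constant in the finite-dimensional punctured space $(\mathbb R\times V^\perp)\setminus\{0\}$.

(i) Let $\Lambda$ be the limit map of $T=I-\gamma\nabla f$, where $\gamma\le1/L$, and let $x_n=T^nx_0$. Choose $r>0$ so that $S$ contains the ball of radius $r$ in $V$. The inequalities $\|x_{n+1}-s\|\le\|x_n-s\|$ for $s$ in this ball give the classical estimate

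$$2r\|P_V(x_{n+1}-x_n)\|\le\|x_n\|^2-\|x_{n+1}\|^2.$$

So $P_Vx_n$ converges strongly. Since $V^\perp$ is finite-dimensional, $x_n\to\Lambda x_0$ strongly. The mappings $T^n$ are nonexpansive, so the convergence is uniform on $X$.

Suppose that $\Lambda(X)\subset S^\circ$. Then no iterate from $X$ lies in $S\setminus S^\circ$, since such an iterate would be the limit. The segments between iterates also avoid this set. Indeed, if $x_n-t\nabla f(x_n)=s\in S$ with $0\le t<\gamma$, then $\|x_n-s\|\le tL\|x_n-s\|$, and so $x_n=s$.

These segments give a homotopy from $\psi|_X$ to $\psi\circ T^n|_X$ that avoids $0$. For large $n$, the first coordinate of $\psi\circ T^n$ is negative on $X$. That mapping is therefore homotopic to a constant in the punctured space, which is a contradiction.

(ii) Let $x\in X\setminus S$, $t\in(0,1)$, and $z=P_{(1-t)S}x\in S^\circ$. For $s\in S$, the inequality $\langle x-z,(1-t)s-z\rangle\le0$ yields

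$$\|x-s\|^2-\|z-s\|^2=\|x-z\|^2-2\langle x-z,s-z\rangle\ge d_S(x)^2-\frac{2t}{1-t}\|x\|^2.$$

The right side is positive for small $t$. By Lemma 2.2, some $R_x\in\mathcal R(H,S)$ satisfies $R_xx\in S^\circ$. For $x\in X\cap S\subset S^\circ$, take $R_x=P_S$.

Finitely many of the open sets $R_x^{-1}(S^\circ)$ cover $X$. The average $R$ of the corresponding retractions satisfies (ii). The compact set $R(X)$ is at a positive distance from $S\setminus S^\circ$, which proves the last assertion. □

We now answer Question 2 for unconstrained problems, in every dimension.

**Theorem 3.5.** *Let $S\subset H$ be nonempty, closed, and convex. Then $\mathcal L(H,S)=\{P_S\}$ if and only if $S$ is an affine subspace, a half-space, or a slab between two parallel hyperplanes.*

*Proof.* If $S$ is affine, the inequalities $\|\Lambda x-s\|\le\|x-s\|$ for $s\in S$ force $x-\Lambda x\perp S-S$. Thus $\Lambda=P_S$.

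If $S$ is a half-space or a slab with normal $\nu$, the same argument shows that $x-Tx$ is parallel to $\nu$, where $T=I-\gamma\nabla f$. Both $\|Tx-x\|$ and $\|Tx-P_Sx\|$ are at most $d_S(x)$. Hence $Tx\in[x,P_Sx]$, and again $\Lambda=P_S$.

Conversely, suppose that $\mathcal L(H,S)=\{P_S\}$ and $S\ne H$. By Lemma 2.3, $P_SP_K=P_S$ for every closed convex set $K\supset S$.

Call a unit vector $\nu$ a *normal* if $\langle\nu,\cdot\rangle$ attains its maximum $m_\nu$ over $S$, and let $F_\nu$ be the set of maximizers. The set $S$ is the intersection of the half-spaces $K_\nu=\{\langle\nu,\cdot\rangle\le m_\nu\}$. If $\langle\nu,x\rangle\ge m_\nu$, then $P_{K_\nu}(x+t\nu)=P_{K_\nu}x$ for $t\ge0$, so $P_S(x+t\nu)=P_Sx$. Letting $t\to\infty$ in the variational inequality for this projection, we find that

$$\langle\nu,x\rangle\ge m_\nu\quad\Longrightarrow\quad P_Sx\in F_\nu.\tag{3.11}$$

If all normals are parallel, then $S$ is a half-space, a slab, or a hyperplane. Otherwise, let $\nu_1,\nu_2$ be nonparallel normals. Some $x$ satisfies the hypothesis of (3.11) for both, so $F_{\nu_1}\cap F_{\nu_2}\ne\emptyset$. Hence the unit vector $\nu$ along $\nu_1+\nu_2$ is a normal, with $F_\nu=F_{\nu_1}\cap F_{\nu_2}$.

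For $s\in F_{\nu_1}$ we have $P_S(s+t\nu_1)=s$ for all $t\ge0$. Since $\langle\nu,\nu_1\rangle>0$, (3.11) with large $t$ gives $s\in F_{\nu_2}$. By symmetry, $F_{\nu_1}=F_{\nu_2}=:F$. Every other normal is nonparallel to at least one of $\nu_1,\nu_2$, so its set of maximizers is also $F$.

Thus $P_S(H\setminus S)\subset F$, and by continuity the boundary of $S$ lies in $F$. The set $F$ lies in a closed affine subspace $A$ of codimension two. The set $H\setminus A$ is connected and dense, and it misses the boundary of $S$. As $S\ne H$, it misses $S$.

So $S$ has empty interior, and $S=F$. Therefore $S$ is the intersection of the hyperplanes $\{\langle\nu,\cdot\rangle=m_\nu\}$, and it is affine. □

We close with some remarks on these results.

*Remark 3.6.* Let $H=\ell^2$, and let $S$ be the cone generated by $e_1,e_2,e_3$. Let $X$ be the cube of points $-(t_1e_1+t_2e_2+t_3e_3)$ with $0\le t_i\le1$. The nearest solution to every point of $X$ is $0$. However,

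$$-(t_1e_1+t_2e_2+t_3e_3)\longmapsto t_1e_2+t_2e_3+t_3e_1$$

is nonexpansive on $X\cup S$ when combined with the identity on $S$. By Lemma 2.2 and Theorem 3.1, gradient descent on a single smooth convex function performs this reflection and cyclic permutation on all of $X$, to any prescribed accuracy.

*Remark 3.7.* Started at $0\in C$, algorithm (1.2) satisfies $\|\Lambda0\|\le2\|P_S0\|$, because $\|\Lambda0-P_S0\|\le\|P_S0\|$. Let $C=H$ be infinite-dimensional and $S=\{te:t\ge1\}$ with $\|e\|=1$. Corollary 3.2 shows that the possible limits from $0$ are dense in $[e,2e]$, so the factor $2$ is sharp. On all these problems, the variant (1.3) converges to $e$ under the conditions of [1].

*Remark 3.8.* The proof of Theorem 3.1 uses the codimension only to embed the finite-dimensional space $E$. Hence, for $S$ and $X$ in $\mathbb R^k$, a given $R\in\mathcal R(\mathbb R^k,S)$, and a given $\varepsilon$, the conclusion holds for the unconstrained problem in $\mathbb R^{k+d}$ once $d$ is large enough.

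*Remark 3.9.* Compactness of $X$ cannot be weakened to boundedness in Theorem 3.1. Let $C=H$, $S=[0,e]$ with $\|e\|=1$, and $Rx=\min\{\|x\|,1\}e$. Take any objective with solution set $S$ and minimum value $0$, and let $\gamma=1/(2L)$. Then $T=I-\gamma\nabla f$ is bijective, and

$$\|Tx\|\ge\|x\|/2,\qquad f(Tx)\le f(x),\qquad\|x\|^2-\|Tx\|^2\ge\gamma f(x).$$

The backward orbit of $-e/4$ is therefore unbounded and contains a point $x$ with $1\le\|x\|\le2$. At this point $Rx=e$, whereas $\|\Lambda x\|\le1/4$.

*Remark 3.10.* Corollary 3.2 identifies the closure of $\mathcal L(C,S)$, and we do not claim that each retraction is attained exactly. Question 1 remains open for general constraint sets, and we have not described the closure of $\mathcal L(H,S)$ in finite codimension.
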